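\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\title{A Short Proof of the Polynomial Ergodicity of the\\
One-Dimensional Zig-Zag Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Vasdekis and Roberts on the
polynomial ergodicity of the one-dimensional Zig-Zag process. The same proof
allows larger refresh rates and reaches the endpoint order $\nu$ for a Student
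target with $\nu$ degrees of freedom.
\end{abstract}

\section{Introduction}

The Zig-Zag process is a piecewise deterministic Markov process used for Monte
Carlo sampling. Its use for this purpose goes back to \cite{BR} in one dimension
and to \cite{BFR} in several, and closely related telegraph processes were
analysed in \cite{FGM}. By \cite{BRZ} it is ergodic under mild conditions, and
exponentially ergodic for a class of light tailed targets. Heavy tails rule out
exponential convergence \cite{SUZZ}, but polynomial rates were obtained for them
in \cite{ADW} by hypocoercivity.

Vasdekis and Roberts \cite{VR} showed that, in one dimension, tails like those of
a Student distribution with $\nu$ degrees of freedom give convergence in total
variation of every order $k<\nu$. Their proof checks a drift inequality and then
calls on three substantial results. These are the Harris recurrence and
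irreducibility theorems of \cite{BRZ}, a criterion from \cite{MT} to make compact
sets small, and the subgeometric Harris theorem \cite{DFG,Hairer}. The last of
these has a shorter proof in \cite{CM}, which still takes a minorisation
condition as input.

Here we prove the theorem without any of these results, and without small sets,
couplings or the renewal theorem. We use only the invariance of the target, the
strong Markov property and Dynkin's formula. The idea is to write down the
renewal equation at the origin twice, once for the process started there and once
for the stationary process. Subtracting a small multiple of the second equation
from the first leaves a strict contraction. What remains is to bound the time
needed to reach the origin, and one explicit function does this. No exponent is
lost along the way, so we also obtain the order $k=\nu$, which was left open in
\cite{VR}.

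Several ingredients come from earlier work. Cutting the path at the origin is the
approach of \cite{FGM} and \cite[Section 3.1]{BD}. Our Lyapunov function combines
the growth $e^{\beta U}$ used in \cite{VR} with the fact, exploited in \cite{BD},
that the Poisson equation can be integrated explicitly. The concave change of
variable that turns a drift inequality into a tail bound is standard
\cite{DFG,Hairer}; see also \cite[Section 3.1]{Bernou}. Finally, rates for
regenerative processes, in the spirit of Proposition~\ref{prop} below, are
classical and are usually obtained by coupling with the stationary version
\cite{Thorisson,Lindvall}. We have not found our subtraction argument in that
literature.

Section 2 sets up the notation and states the theorem, together with its
consequence for Student targets. Section 3 contains the proofs, and Section 4
comments on the method and on the rate.

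\section{Results}

Let $U\in C^1(\R)$ with $e^{-U}$ integrable, and let $\gamma:\R\to[0,\infty)$ be
locally integrable. On $E=\R\times\{-1,+1\}$ put
$\lambda(x,\theta)=[\theta U'(x)]^++\gamma(x)$, so that
\begin{equation}\label{rates}
\lambda(x,+1)-\lambda(x,-1)=U'(x).
\end{equation}
In the Zig-Zag process $Z_t=(X_t,\Theta_t)$, the position $X_t$ moves with
velocity $\Theta_t$, and $\Theta_t$ switches sign at rate $\lambda(Z_t)$. This is
a non-explosive strong Markov process \cite{Davis}. It leaves invariant the
product $\mu$ of the law $\pi(dx)\propto e^{-U(x)}dx$ and the uniform law on
$\{-1,+1\}$ \cite{BFR}.\footnote{These background facts do not need $\gamma$ to
be continuous. A holding time that begins in a bounded set exceeds $1$ with
probability bounded away from zero, so the number of switches in a bounded time
interval has finite mean. With initial law $\mu$, the density of a path on
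$[0,t]$, as a function of $X_0$ and the switching times $t_i$, is proportional to
$\exp\{-U(X_0)-\int_0^t\lambda(Z_s)ds\}\prod_i\lambda(Z_{t_i-})$. By
\eqref{rates} it is unchanged when $Z_s$ is replaced by
$(X_{t-s},-\Theta_{t-s})$, which gives invariance.}

We write $\PP_\eta$ and $\PP_z$ for the law of the process with initial
distribution $\eta$ and initial state $z$, and
$\|\eta-\eta'\|_{TV}=\sup_A|\eta(A)-\eta'(A)|$. The notation $\lesssim$ hides a
positive constant that does not depend on the state or on time, and $\asymp$
means that $\lesssim$ holds in both directions.

\begin{definition}
For $k>0$, the process is \emph{polynomially ergodic of order $k$} if
$\sup_{t>0}t^k\|\PP_z(Z_t\in\cdot)-\mu\|_{TV}$ is finite for every $z\in E$.
\end{definition}

Our first assumption concerns the tails of the target.

\begin{assumption}\label{as1}
There are $\nu,R>0$ such that $|U'(x)|\ge(1+\nu)/(1+|x|)$ whenever $|x|\ge R$.
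\end{assumption}

\begin{remark}
The continuous function $U'$ then has constant sign on each tail, and the
integrability of $e^{-U}$ forces $\sgn U'(x)=\sgn x$ for $|x|\ge R$. Integrating
gives
\begin{equation}\label{tail}
e^{-U(x)}\lesssim(1+|x|)^{-1-\nu},\qquad x\in\R .
\end{equation}
In particular, $U$ is bounded below.
\end{remark}

The second assumption concerns the refresh rate. Since $R$ may be increased, we
use the same $R$ in both.

\begin{assumption}\label{as2}
There is $K<\infty$ such that $\gamma(x)\le K|U'(x)|$ whenever $|x|\ge R$.
\end{assumption}

\begin{theorem}[Polynomial ergodicity]\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, let $0<k<\nu$, and set
$\beta=(1+k)/(1+\nu)$. There is a constant $B$ such that, for all
$(x,\theta)\in E$ and $t>0$,
\begin{equation}\label{bound}
\|\PP_{x,\theta}(Z_t\in\cdot)-\mu\|_{TV}
\le\frac{Be^{\beta U(x)}}{t^{1+k}}+\frac{B}{t^{\nu}} .
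\end{equation}
In particular, taking $k\ge\nu-1$, the process is polynomially ergodic of
order $\nu$.
\end{theorem}

\begin{remark}
This contains Theorem 1 of \cite{VR}. The hypotheses there are
$|U'(x)|\ge(1+\nu)/|x|$ outside a compact set and $\gamma(x)/|U'(x)|\to0$ as
$|x|\to\infty$, and they imply ours. The conclusion there is that, for some
$B,\delta>0$ and $\beta\in(0,1)$,
\[
\|\PP_{x,\theta}(Z_t\in\cdot)-\mu\|_{TV}
\le\frac{B\exp\{\beta U(x)+\delta\sgn(x)\theta\}}{t^{1+k}}+\frac{B}{t^{k}} .
\]
This follows from \eqref{bound} for any $\delta>0$, after enlarging $B$. Indeed,
$e^{\delta\sgn(x)\theta}\ge e^{-\delta}$ and $t^{-\nu}\le t^{-k}$ for $t\ge1$,
while for $t<1$ the left side is at most $1\le t^{-k}$.
\end{remark}

For Student targets the order $\nu$ is exact. The lower bound below is the one in
\cite[Corollary 1]{VR}, where the argument is credited to Anthony Lee.

\begin{corollary}\label{student}
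Let $\pi(dx)\propto(1+x^2/\nu)^{-(1+\nu)/2}dx$ and let Assumption \ref{as2} hold.
For every $z\in E$ there are $c_z,C_z>0$ such that
\[
c_z\,t^{-\nu}\le\|\PP_z(Z_t\in\cdot)-\mu\|_{TV}\le C_z\,t^{-\nu},\qquad t\ge1 .
\]
\end{corollary}

\section{Proofs}

We first record the generator of the process.

\begin{definition}
For $f$ locally absolutely continuous in $x$, let
\[
\LL f(x,\theta)=\theta\,\partial_xf(x,\theta)
+\lambda(x,\theta)\bigl(f(x,-\theta)-f(x,\theta)\bigr).
\]
\end{definition}

We use Dynkin's formula in the following form \cite[Theorem 26.14]{Davis}. If
$\varphi(t,x,\theta)$ is locally bounded, and locally absolutely continuous along
the lines $s\mapsto(t+s,x+\theta s,\theta)$, then
$\varphi(t,Z_t)-\int_0^t(\partial_s+\LL)\varphi(s,Z_s)\,ds$ is a local
martingale. Derivatives are only needed for almost every $x$, because $X$ moves
at unit speed.

The next statement takes the place of the Harris theorem.

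\begin{proposition}\label{prop}
Let $(Z_t)_{t\ge0}$ be a right-continuous strong Markov process with invariant
probability measure $\mu$. Let $o$ be a state and $\tau$ a stopping time with
$Z_\tau=o$ on $\{\tau<\infty\}$. Suppose that, for some $\nu>0$ and $a\ge0$,
\begin{enumerate}
\item[(i)] $\PP_o(\tau>t)+\PP_\mu(\tau>t)=O(t^{-\nu})$ as $t\to\infty$;
\item[(ii)] the law $G$ of $a+\tau$ under $\PP_\mu$ has a density $h$ with
respect to the law $F$ of $\tau$ under $\PP_o$.
\end{enumerate}
Then there is a constant $B$ such that, for all $z$ and all $t>0$,
\begin{equation}\label{general}
\|\PP_z(Z_t\in\cdot)-\mu\|_{TV}\le\PP_z(\tau>t/2)+Bt^{-\nu}.
\end{equation}
\end{proposition}

\begin{proof}
Fix a measurable set $A$ and let $f=\mathbf 1_A-\mu(A)$. No constant below
depends on $A$. Put $g(t)=\EE_of(Z_t)$ for $t\ge0$ and $g(t)=0$ for $t<0$, so
that $|g|\le1$. For any initial law $\eta$, the strong Markov property at $\tau$
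gives
\begin{equation}\label{markov}
\bigl|\EE_\eta f(Z_t)-\EE_\eta\,g(t-\tau)\bigr|\le\PP_\eta(\tau>t).
\end{equation}
Apply this with $\eta=\delta_o$ at time $t$, and with $\eta=\mu$ at time $t-a$.
Since $\EE_\mu f(Z_{t-a})=0$, we get
\begin{equation}\label{two}
\Bigl|g(t)-\int g(t-s)\,F(ds)\Bigr|\le F(t,\infty),\qquad
\Bigl|\int g(t-s)\,G(ds)\Bigr|\le G(t,\infty).
\end{equation}
(For $t<a$ the second integral is zero.)

As $\int h\,dF=1$, we can choose $\varepsilon\in(0,1)$ with
$\int\min\{1/\varepsilon,h\}\,dF>1/2$. Then the signed measure $F-\varepsilon G$
has total mass, in absolute value,
\[
\rho:=\int|1-\varepsilon h|\,dF
=1+\varepsilon-2\varepsilon\int\min\{1/\varepsilon,h\}\,dF<1 .
\]
Choose $q\in(0,1)$ with $\rho<q^\nu$. Subtract $\varepsilon$ times the second
relation in \eqref{two} from the first, and split the resulting integral at
$s=(1-q)t$:
\begin{align*}
|g(t)|&\le\int_{[0,t]}|g(t-s)|\,|1-\varepsilon h(s)|\,F(ds)+(F+G)(t,\infty)\\
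&\le\rho\sup_{qt\le u\le t}|g(u)|+(F+G)\bigl((1-q)t,\infty\bigr).
\end{align*}
By (i), the last term is at most $Ct^{-\nu}$ for some $C$ and all $t>0$. The
finite number $M_T=\sup_{0<t\le T}t^\nu|g(t)|$ therefore satisfies
$M_T\le\rho q^{-\nu}M_T+C$. Since $T$ is arbitrary, $|g(t)|\le Mt^{-\nu}$ for all
$t>0$, where $M=C/(1-\rho q^{-\nu})$.

Finally, use \eqref{markov} with $\eta=\delta_z$. Bounding $|g(t-\tau)|$ by
$M(t/2)^{-\nu}$ when $\tau\le t/2$, and by $1$ when $t/2<\tau\le t$, gives
$|\EE_zf(Z_t)|\le M(t/2)^{-\nu}+\PP_z(\tau>t/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $o=(0,+1)$ and $\tau=\inf\{t>0:Z_t=o\}$. We show that, for every
$p\in(1,1+\nu)$ and with $\beta=p/(1+\nu)$,
\begin{equation}\label{hit}
\PP_{x,\theta}(\tau>t)\lesssim e^{\beta U(x)}\,t^{-p},
\end{equation}
and then check (i) and (ii). Inserting \eqref{hit} with $p=1+k$ into
\eqref{general} gives \eqref{bound}.

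\medskip\noindent\emph{Step 1: proof of \eqref{hit}.}
Let $\sigma=\inf\{t>0:X_t=0\}$. Almost surely no switch occurs at the origin, so
either $\tau=\sigma$, or $Z_\sigma=(0,-1)$ and $\tau$ is the next visit to the
origin. Hence
$\PP_z(\tau>t)\le\PP_z(\sigma>t/2)+\PP_{0,-1}(\sigma>t/2)$. As $U$ is bounded
below, it suffices to prove \eqref{hit} for $\sigma$. The assumptions are
symmetric under reflection, so we may suppose that $x>0$ or $(x,\theta)=o$. The
process then stays in $[0,\infty)$ up to time $\sigma$.

On $[0,\infty)$ define
\[
w(x)=\max\Bigl\{U'(x),\frac{1+\nu}{1+x}\Bigr\},\qquad
W(x)=\int_0^xw(y)\,dy,\qquad b=e^{U-(1-\beta)W},
\]
let $r=\frac12(U'b-b')=\frac12(1-\beta)wb>0$, and set
\[
V(x,\theta)=1+\int_0^x\bigl(\lambda(y,-1)b(y)+r(y)\bigr)\,dy
+b(x)\mathbf 1_{\{\theta=+1\}} .
\]
Directly from the definition and \eqref{rates},
\[
\LL V(\cdot,-1)=-r,\qquad \LL V(\cdot,+1)=r+b'-U'b=-r .
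\]

On $[R,\infty)$ we have $w=U'$ and $\lambda(\cdot,-1)=\gamma\le Kw$. The first
fact shows that $W-U$ is bounded, so $b\asymp e^{\beta W}\asymp e^{\beta U}$. The
second shows that, beyond $R$, the integrand in $V$ is
$\lesssim we^{\beta W}=(e^{\beta W})'/\beta$. Thus
$1\le V\lesssim e^{\beta W}\asymp e^{\beta U}$. Also
$W(x)\ge(1+\nu)\log(1+x)$, and therefore
\[
r\gtrsim\frac{e^{\beta W}}{1+x}\ge e^{\beta W-W/(1+\nu)}
=(e^{\beta W})^{1-1/p}\gtrsim V^{1-1/p}.
\]
So $\LL V\le-cp\,V^{1-1/p}$ on the whole half-line, for some $c>0$.

Let $H(t,v)=(ct+v^{1/p})^p$. Its derivative
$\partial_vH=(1+ctv^{-1/p})^{p-1}$ is positive and non-increasing in $v$, so $H$
is concave in $v$. Moreover $\partial_tH=cp\,v^{1-1/p}\,\partial_vH$. Bounding
the jump term of $\LL$ by concavity, we find
\[
(\partial_t+\LL)H(t,V)\le\partial_vH(t,V)\,\bigl(cp\,V^{1-1/p}+\LL V\bigr)\le0 .
\]
By Dynkin's formula, $H(t,V(Z_t))$ stopped at $\sigma$ is a non-negative local
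supermartingale, hence a supermartingale. It starts at $V(x,\theta)$ and exceeds
$(ct)^p$ on $\{\sigma>t\}$. Thus
$(ct)^p\,\PP_{x,\theta}(\sigma>t)\le V(x,\theta)\lesssim e^{\beta U(x)}$.

\medskip\noindent\emph{Step 2: condition (i).}
Use \eqref{hit} with $\max\{1,\nu\}<p<1+\nu$. It gives
$\PP_o(\tau>t)=O(t^{-\nu})$ at once. Together with \eqref{tail} and
$(1-\beta)(1+\nu)=1+\nu-p$, it also gives
\[
\PP_\mu(\tau>t)\lesssim\int_{|x|>t}e^{-U}dx+t^{-p}\int_{|x|\le t}e^{-(1-\beta)U}dx
\lesssim t^{-\nu}+t^{-p}\int_0^tx^{p-\nu-1}dx\lesssim t^{-\nu}.
\]

\medskip\noindent\emph{Step 3: condition (ii), with $a=4R$.}
If $t\le\tau\le t+s$, then $|X_t|\le s$. By stationarity,
$\PP_\mu(t\le\tau\le t+s)\le\pi([-s,s])\lesssim s$. Hence $G$ has a Lebesgue
density, and it is carried by $(4R,\infty)$.

Starting from $o$, consider the paths that first switch at some $y>R$, next at
some $-y'<-R$, and then reach the origin with no further switch. For these paths
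$\tau=2(y+y')$, and $(y,y')$ has the strictly positive sub-probability density
\[
\lambda(y,+1)\,\lambda(-y',-1)
\exp\Bigl\{-\int_{-y'}^{y}\bigl(\lambda(u,+1)+\lambda(u,-1)\bigr)\,du\Bigr\}
\]
on $(R,\infty)^2$. So $F$ charges every subset of $(4R,\infty)$ of positive
Lebesgue measure, and $G\ll F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{student}]
For $|x|\ge\nu$ we have
$|U'(x)|=(1+\nu)|x|/(\nu+x^2)\ge(1+\nu)/(1+|x|)$. Assumption \ref{as1} thus holds
with the same $\nu$, and Theorem \ref{main} gives the upper bound. A process
started at $z=(x,\theta)$ satisfies $|X_t|\le|x|+t$. The distance is therefore at
least $\pi(\{y:|y|>|x|+t\})$, which is at least $c_zt^{-\nu}$ for $t\ge1$.
\end{proof}

\section{Discussion}

The proof shows what sets the rate: it is the tail of the time that a stationary
particle needs to reach the origin. Under Assumptions \ref{as1} and \ref{as2}
that tail is $O(t^{-\nu})$. For a Student target this matches the mass that a
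particle of unit speed cannot have reached by time $t$. Refreshing at a rate
bounded by any multiple of $|U'|$ can thus change the constants but not the
order. In particular, the condition $\gamma/|U'|\to0$, whose necessity is
discussed in \cite{VR}, is not necessary. A constant positive refresh rate with a
Student target violates Assumption \ref{as2}, and we make no claim about that
case.

Integrating \eqref{general} against $\mu$ also gives
$\int|\EE_zf(Z_t)-\mu(f)|^2\mu(dz)\lesssim t^{-\nu}$, uniformly over measurable
$f:E\to[0,1]$. For the Cauchy target, this may be compared with the $L^2$ rate
$t^{-1}$ conjectured on numerical grounds in \cite{GRW}.

The argument relies on dimension one, where the process returns to a single state
and the equation $\LL V=-r$ can be integrated. It does not replace the methods of
\cite{BRZ,ADW} in higher dimensions.

\end{document}
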